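# The Complexity of Imitative Behavior Deception: Is Defending Harder than Deceiving?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker in a security game can mislead a learning defender by imitating a Quantal Response parameter of its choice. Nguyen and Yadav compute such a deception by discretizing the parameter, and reduce the optimal counter-deception to one non-linear program. We determine how far these two solutions can be improved. First, discretization, even if adaptive, can need exponentially many evaluations to reach constant accuracy with four targets. Second, the attacker can nevertheless reach accuracy $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$, provided that the payoffs and the parameter range are polynomially bounded and the best defense against a uniform attack is unique. Third, the defender cannot do the same unless P = NP. Optimal counter-deception is weakly NP-hard for every fixed rational deception limit $\lambda^{max}\ge1$ and for $\lambda^{max}=\infty$, even with payoffs of magnitude between 1 and 10. We match this lower bound with an additive fully polynomial approximation scheme for every $\lambda^{max}$.

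## 1 Introduction

Security agencies often plan patrols against a behavior model fitted to past attacks. An attacker who knows this can act less rationally than it is, in order to be met with a more convenient patrol. Nguyen and Yadav [13,14] study this threat for the Quantal Response (QR) model. Their attacker imitates a parameter in $[0,\lambda^{max}]$, and their defender learns it with error at most $\delta$.

They solve the attacker's problem on a grid of learning outcomes, in time polynomial in the grid size, and show that some grid is fine enough for any given accuracy. They also show that a universally optimal defense needs only two strategies and is determined by one non-linear program. They do not bound the grid size or the time needed to solve that program.

The defender's task looks like the easier one: it has a compact formulation, and it is solved faster in their experiments. We show that at high accuracy the order is the opposite. We make three contributions.

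First, we prove a lower bound for discretization. There are four-target games with bounded $O(k)$-bit payoffs in which any method that learns about the defender only by evaluating his optimal strategy needs $\Omega(2^k)$ evaluations, even for constant accuracy (Theorem 1).

Second, we show that this is a limit of the method and not of the problem. For payoffs in $[0,1]$, an $\epsilon$-optimal deception can be computed in time polynomial in the input length, $\lambda^{max}+\delta$ and $\log(1/\epsilon)$, if the defender's optimum at $\lambda=0$ is unique (Theorem 2).

Third, as our main result, we settle the complexity of counter-deception. It is NP-hard when $\epsilon$ is given in binary, for each fixed rational $\lambda^{max}\ge1$ and for $\lambda^{max}=\infty$. Under the Exponential Time Hypothesis (ETH), the dependence on $1/\epsilon$ cannot be subpolynomial (Theorem 3). Conversely, for payoffs in $[0,1]$, time polynomial in the input length and $1/\epsilon$ suffices, however large $\lambda^{max}$ is (Theorem 4).

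## 2 Related Work

Imitative QR deception was introduced for exact learning in [12] and extended to uncertain learning in [13,14], which are the closest works to ours. To our knowledge, no lower bound was known for either problem studied here. Another line of work lets the follower imitate different payoffs [4,5,15]. Gan et al. [5] prove hardness of optimal counter-policies when there are many follower types. Our hardness result has a single attacker with known payoffs.

For a fixed QR parameter, Yang et al. [18] reduce the defender's problem to convex programs through an exponential change of variables, which we reuse. Optimizing against a quantal follower is NP-hard in more general classes of games [3,11]. We stay within security games without scheduling constraints, where the fixed-parameter problem is tractable.

We also borrow several general techniques. Forcing variables to their endpoints by convexity, in order to encode a subset sum, goes back to Sahni [16]. Our dynamic program follows the rounding method for knapsack [8]. Lambert-$W$ formulas like (5) below are familiar in logit pricing [10]. Arrangements have been used to optimize long sums in a fixed number of variables by Vigneron [17].

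## 3 Background

**Security games and QR.** There are $T$ targets and $L$ resources, with $1\le L<T$. The defender's strategy set is $\mathbf X=\{\mathbf x\in[0,1]^T:\sum_tx_t\le L\}$. If target $t$ is attacked, the attacker and the defender receive
$$u_t(x_t)=R^a_t-a_tx_t,\qquad w_t(x_t)=P^d_t+d_tx_t,$$
where $a_t=R^a_t-P^a_t>0$ and $d_t=R^d_t-P^d_t>0$. All inputs are rationals written in binary, and all errors are additive.

A QR attacker with parameter $\lambda\ge0$ attacks $t$ with probability proportional to $e^{\lambda u_t}$. Writing $\mathbb E$ for expectation under this distribution, the utilities are $U^a(\mathbf x,\lambda)=\mathbb E u$ and $U^d(\mathbf x,\lambda)=\mathbb E w$. At $\lambda=\infty$ the attacker best-responds. As in [13], the attacker's ties are broken in the defender's favor.

Differentiation gives $\partial_\lambda U^a=\mathrm{Var}(u)\ge0$ and $\partial_\lambda U^d=\mathrm{Cov}(u,w)$. A game is *normalized* if its payoffs lie in $[0,1]$. Any game can be normalized affinely, which multiplies $\lambda^{max}$ and $\delta$ by the range of the attacker's payoffs. In a normalized game, both utilities are $(1+\lambda)$-Lipschitz in $\mathbf x$ for the norm $\|\cdot\|_\infty$, and
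$$\partial_\lambda U^a\le1,\qquad |\partial_\lambda U^d|\le\min\Big\{1,\ \frac T\lambda,\ \sqrt{\partial_\lambda U^a}\Big\}.\tag{1}$$
For the bound $T/\lambda$, put $M=\max_tu_t$ and note that $|\mathrm{Cov}(u,w)|\le\mathbb E[M-u]\le\sum_t(M-u_t)e^{-\lambda(M-u_t)}$.

To compare $U^d(\mathbf x,\lambda)$ with a number $v$, we use
$$h(\mathbf x)=\sum_te^{\lambda u_t}(w_t-v),\qquad \partial_th=e^{\lambda u_t}\big(d_t-\lambda a_t(w_t-v)\big).\tag{2}$$
Note that $h=(U^d-v)\sum_te^{\lambda u_t}$.

**Attacker deception.** Let $\mathbf x(\lambda)$ maximize $U^d(\cdot,\lambda)$ over $\mathbf X$. The attacker's problem is
$$(\mathbf P^{\rm dec}):\quad\max_{0\le\lambda\le\lambda^{max}}F(\lambda),\qquad F(\lambda)=\min_{\lambda'\ge0,\ |\lambda'-\lambda|\le\delta}U^a(\mathbf x(\lambda'),\lambda).$$

**Counter-deception.** A *defense function* assigns a strategy to each of finitely many intervals of learning outcomes. The attacker then imitates a parameter that maximizes its worst-case utility. Put $V=\min_{\mathbf x\in\mathbf X}U^a(\mathbf x,\lambda^{max})$. By [13, Theorem 3], the value of the best defense function is
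$$(\mathbf P^{\rm counter}):\quad \mathrm{OPT}=\sup\{U^d(\mathbf x,\lambda):\ U^a(\mathbf x,\lambda)\ge V,\ \mathbf x\in\mathbf X,\ 0\le\lambda\le\lambda^{max}\}.$$
We use the two halves of their argument.

- **(D1)** The attacker can secure $V$ by imitating $\lambda^{max}$. So its chosen parameter, together with any strategy that may then be played, is feasible for $(\mathbf P^{\rm counter})$.
- **(D2)** Suppose $U^a(\mathbf x,\lambda)\ge U^a(\mathbf x^p,\lambda^{max})$. If the defender plays $\mathbf x$ on outcomes up to $\lambda+\delta$ and $\mathbf x^p$ on larger ones, then imitating $\lambda$ is optimal by monotonicity of $U^a$. The defender receives $U^d(\mathbf x,\lambda)$.

## 4 Attacker Deception: Beyond Discretization

### 4.1 An Exponential Lower Bound

The algorithm of [13] and its refinement heuristic use the defender's payoffs only to evaluate $\mathbf x(\lambda)$ at chosen points. We call such an evaluation a *query*.

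**Theorem 1 (Query complexity).** *Let $T=4$, $L=3$ and $\lambda^{max}=\delta=1$. For every large $k$, there is a family of games with bounded $O(k)$-bit payoffs, all with the same attacker payoffs in $[0,10]$, such that:*

1. *Any adaptive randomized algorithm that sees the defender's payoffs only through queries in $[0,2]$, and solves $(\mathbf P^{\rm dec})$ within error $1$ with probability at least $2/3$ on each game, needs at least $2^k/24$ queries in the worst case.*
2. *In one of the games, every uniform grid with at most $2^{k/2-2}$ points yields a deception with error greater than $1$.*

The idea is that the defender leaves one target open as a lure, except in a narrow window of learning outcomes. Let $\gamma=2^{-k}$ and $\mathcal R=\{2.75+2\gamma i:0\le i<2^{k-3}\}$. For $r\in\mathcal R\cup\{8\}$, the game $G_r$ has targets $0,1,2,3$ with
$$u_t=t+\gamma^4(1-x_t),\quad w_t=c_t-\gamma^3(1-x_t)\quad(t\le2),\qquad u_3=10(1-x_3),\quad w_3=\gamma^4x_3,$$
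where $(c_0,c_1,c_2)=(\gamma^2-r^2,\,2r,\,-1)$. Let $\mathbf x^0=(1,1,1,0)$ and $I_r=\{\lambda:|e^\lambda-r|<\gamma\}$. These windows are disjoint, and $I_8$ does not meet $[0,2]$.

**Lemma 1 (Hidden window).** *In $G_r$, the unique optimal strategy is $\mathbf x^0$ for every $\lambda\in[0,2]\setminus I_r$. If $r\in\mathcal R$, then every target has $u_t\le2+\gamma^4$ under $\mathbf x(\ln r)$.*

*Proof.* The number $v=U^d(\mathbf x^0,\lambda)$ has the sign of $\gamma^2-(e^\lambda-r)^2$, so $v\le0$ outside $I_r$. By (2), $\partial_th\ge\gamma^3/2$ for $t\le2$, and $\partial_3h\le e^{20}\gamma^4$. The budget gives $x_3\le\sum_{t\le2}(1-x_t)$. Hence $h(\mathbf x)<h(\mathbf x^0)=0$ for every other $\mathbf x\in\mathbf X$.

At $\lambda=\ln r$ we have, uniformly in $\mathbf x$,
$$U^d(\mathbf x,\ln r)=\frac{\gamma^2(1+O(\gamma))}{1+r+r^2+r^{u_3}}.$$
Comparison with a strategy that covers target 3 fully shows that the optimum has $r^{u_3}\le1+O(\gamma)$. So $u_3\le1$. ∎

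*Proof of Theorem 1.* The function $f(\lambda)=U^a(\mathbf x^0,\lambda)$ is strictly increasing, with $f(0)=3.25$, $f(0.1)<6$ and $f(1)>9$. In $G_8$ we have $F=f$, so a correct answer exceeds $0.1$.

For $r\in\mathcal R$, the window $I_r$ avoids $[0,1]$ and $\ln r<1.1$. Thus $F(0)=3.25$, while $F(\lambda)\le2+\gamma^4$ for $\lambda\ge0.1$. A correct answer is therefore below $0.1$.

Run an algorithm with $Q$ queries on $G_8$, and draw $r$ uniformly from $\mathcal R$. Its run on $G_r$ is identical unless it queries $I_r$, which happens with probability at most $Q/2^{k-3}$. So $2/3\le1/3+Q/2^{k-3}$, which proves the first claim.

The grids in the second claim contain at most $2^{k-4}$ points altogether, so they all miss $I_r$ for some $r\in\mathcal R$. In that game, each discretized objective equals $f$ and returns $\lambda=1$. ∎

### 4.2 A High-Accuracy Deception Algorithm

**Theorem 2 (Time complexity).** *Consider normalized games in which $U^d(\cdot,0)$ has a unique maximizer and $\lambda^{max}<\infty$. An $\epsilon$-optimal solution of $(\mathbf P^{\rm dec})$ can be computed in time polynomial in the input length, $\Gamma=1+\lambda^{max}+\delta$ and $\log(1/\epsilon)$.*

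The uniqueness assumption says that the $L$-th and $(L+1)$-th largest values of $d_t$ differ. It holds in the games of Theorem 1. In this subsection and in Appendix A, "polynomial" refers to the three quantities in the theorem.

The proof has two ingredients, both proved in Appendix A. Lemma 2 shows that nearly optimal strategies are close to $\mathbf x(\lambda)$. Lemma 3 shows that three real numbers suffice to describe such strategies.

**Lemma 2 (Stability).** *Let $\theta=\epsilon/(8+4\Gamma)$. One can compute a rational $\tau\in(0,\theta]$ of polynomial length such that, for every $\lambda\in[0,\Gamma]$, the maximizer $\mathbf x(\lambda)$ is unique and every $\tau$-optimal strategy at $\lambda$ is within $\theta$ of it in $\|\cdot\|_\infty$.*

**Lemma 3 (Three-parameter family).** *One can construct in polynomial time a map $\tilde{\mathbf x}:(0,\infty)\times\mathbb R^2\to[0,1]^T$ with the following properties.*

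1. *Its domain splits into polynomially many sets, each defined by sign conditions on polynomials. On each set, $\tilde{\mathbf x}(\pi)$ is a vector of polynomials divided by $\pi_1$. All these polynomials have polynomial degree and length.*
2. *For every $\lambda\in[0,\Gamma]$, the set $\mathcal C=\mathbf X\cap\mathrm{image}(\tilde{\mathbf x})$ contains a $\tau/4$-optimal strategy at $\lambda$.*

We also use the following fact [2]. For a fixed number of real variables, one can list the realizable sign patterns of a family of rational polynomials, and decide first-order sentences about them, in time polynomial in the description length and the degrees.

*Proof of Theorem 2.* Replace the exponential in $U^a$ and $U^d$ by a Taylor polynomial of polynomial degree. This gives rational functions $\tilde U^a,\tilde U^d$ with positive denominators and error at most $\tau/16$ on $\mathbf X\times[0,\Gamma]$.

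Call $\mathbf x\in\mathcal C$ *good for $\lambda'$* if no $\mathbf x'\in\mathcal C$ has $\tilde U^d(\mathbf x',\lambda')>\tilde U^d(\mathbf x,\lambda')+\tau/2$. The strategy supplied by Lemma 3 is good. Comparison with it shows that every good strategy is $\tau$-optimal, and hence within $\theta$ of $\mathbf x(\lambda')$.

Let $\tilde F(\lambda)$ be the infimum of $\tilde U^a(\mathbf x,\lambda)$ over all $\lambda'$ in the uncertainty range of $\lambda$ and all $\mathbf x$ good for $\lambda'$. Then $|\tilde F-F|\le(2+\Gamma)\theta=\epsilon/4$.

The statement "some $\lambda\in[l,r]$ has $\tilde F(\lambda)\ge c$" is a sentence with prefix $\exists\lambda\,\forall\lambda'\,\forall\pi\,\exists\pi'$, where $\pi$ and $\pi'$ describe $\mathbf x$ and $\mathbf x'$. It has eight real variables. Expanding over the pieces of Lemma 3 gives it polynomial length and degree, so it is decidable in polynomial time.

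Bisection on $c$ finds an attainable $c\ge\sup\tilde F-\epsilon/4$. Bisection on $[l,r]$ then finds an interval of length at most $\tau/2$ that contains a point with $\tilde F\ge c$.

Finally, if $|\lambda'-\lambda''|\le\tau/2$, then $\mathbf x(\lambda')$ is $\tau$-optimal at $\lambda''$ by (1), so it is within $\theta$ of $\mathbf x(\lambda'')$. Thus $F$ varies by at most $\epsilon/4$ on the final interval, and either endpoint is $\epsilon$-optimal. ∎

## 5 Defender Counter-Deception: Hardness and Approximation

**Main Result.** The next two theorems determine the accuracy at which the optimal defense can be computed.

**Theorem 3 (Hardness).** *Fix a rational $\lambda^{max}\ge1$ or $\lambda^{max}=\infty$, and any $\delta\ge0$. Given a game and $\epsilon$ in binary, it is NP-hard to compute $\mathrm{OPT}$ within $\epsilon$, and NP-hard to compute an $\epsilon$-optimal defense function. Under ETH, neither can be done in time $\mathrm{poly}(\text{input length})\cdot(1/\epsilon)^{o(1)}$. This holds even if all rewards lie in $[1,10]$ and all penalties lie in $[-10,-1]$.*

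**Theorem 4 (Approximation scheme).** *Given a normalized game, $\delta\ge0$, and $\lambda^{max}$ positive rational or infinite, one can compute a defense function with at most two strategies and value at least $\mathrm{OPT}-\epsilon$, in time polynomial in the input length and $1/\epsilon$.*

Theorem 3 covers the payoff magnitudes and the limit $\lambda^{max}=5$ used in the experiments of [13]. In Theorem 4, the attacker responds exactly optimally; its incentive constraint is not relaxed.

We proceed in three parts: (i) we construct the hard games; (ii) we prove Theorem 3; and (iii) we give the approximation scheme.

### 5.1 Encoding Partition in a Nearly Zero-Sum Game

In a zero-sum game, every pair with $U^a=V$ is optimal for $(\mathbf P^{\rm counter})$. We perturb the defender's payoffs so that he also wants $\lambda=\ln2$ and a $0/1$ coverage vector. Meeting $U^a=V$ under these two conditions is a subset-sum problem.

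Take a Partition instance $b_1,\dots,b_m$ of positive integers with sum $A$ [6]. Append $m$ zeros and put $s_t=2mb_t-A$ for $t\le2m$. Call $S\subseteq\{1,\dots,2m\}$ a *solution* if $|S|=m$ and $\sum_{t\in S}s_t=0$. A solution exists exactly when the instance has a partition.

**Attacker payoffs.** Write $z_t=u_t+2$, and let $r_t$ and $p_t$ be its values at $x_t=0$ and $x_t=1$. There are $T=2(2m+3+n)$ targets and $L=T-1$ resources.

| Group | Number | $r_t$ | $p_t$ | Intended coverage $\bar x_t$ |
|---|---|---|---|---|
| Clock | $3$ | $4,5,6$ | $-7$ | $0$ |
| Item | $2m$ | in $[4,5]$ | $-1$ | free |
| Ballast | $n$ | $4$ | $-1$ | $1$ |
| Floor | $T/2$ | $4$ | $p$ | $1$ |

The clocks fix $\lambda$, the floors fix $V$, and the ballast balances the attacker's constraint.

Let $\varphi(z)=z2^z$, and let $\rho\approx0.278$ solve $\rho e^\rho=1/e$. With the convention $1/\infty=0$, put $\varphi_0=\varphi(\rho/\lambda^{max})\in[0,0.4]$ and
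$$\alpha=\frac{(m+n)/2-608-(2m+3+n)\varphi_0}{m}.$$
At $n=0$ we have $\alpha<1$, and each increment of $n$ raises $\alpha$ by between $0.1/m$ and $0.5/m$. So we can find $n=O(m)$ with $\alpha\in[65,67]$.

Below, $K=T^C$ for an absolute constant $C$ large enough for the estimates in which $K$ appears. We then set $\xi=(TA)^{-C_0}$ for a much larger integer constant $C_0$, and $\zeta=\xi^8$. Each factor $K^{O(1)}$ below is therefore smaller than $1/\xi$, and $\xi\sum_t|s_t|\le1$.

Let $p=\hat\rho/\lambda^{max}$ for a rational $\hat\rho\in[\rho,\rho+\zeta]$. For each item, choose a rational $r_t\in[4,5]$ with $|\varphi(r_t)-\alpha-\xi s_t|\le\zeta$.

Let $\mathbf x^S\in\mathbf X$ leave the items in $S$ uncovered, cover the other items fully, and equal $\bar x_t$ elsewhere. Since $\varphi(4)+\varphi(5)+\varphi(6)=608$ and $\varphi(-1)=-1/2$, at $\mathbf x^S$ we have
$$\Big|\sum_t\varphi(z_t)-D(S)\Big|\le K\zeta,\qquad D(S)=(|S|-m)\big(\alpha+\tfrac12\big)+\xi\sum_{t\in S}s_t.\tag{3}$$
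If $S$ is a solution then $D(S)=0$. Otherwise $|D(S)|\ge\xi$.

**Defender payoffs.** Let $\ell_t$ be a rational affine function within $\zeta$, on $[0,1]$, of the chord $(1-x)2^{-r_t}+x2^{-p_t}$. Define
$$w_t=-u_t+\xi^5g_t,\qquad g_t(x_t)=-\ell_t(x_t)+\beta_t-\xi^{-3}|x_t-\bar x_t|.$$
The last term is omitted for items. For other targets it is affine, because $\bar x_t\in\{0,1\}$.

We set $\beta_t=0$ except at the three clocks, where it is $-4\xi^{-2}$, $\ 4\xi^{-2}+T/32$ and $-\xi^{-2}$, respectively. Then
$$\sum_t\beta_ty^{r_t}=\tfrac T{32}y^5-\xi^{-2}y^4(y-2)^2,\qquad U^d=2-\mathbb Ez+\xi^5\,\mathbb Eg.\tag{4}$$
The attacker's rewards lie in $[2,4]$ and its penalties in $[-9,-1.7]$. Since $|\xi^5g_t|\le2\xi^2$, all payoffs lie in the ranges of Theorem 3. The construction takes polynomial time.

**Lemma 4 (Punishment value).** $-2\le V\le-2+2\zeta$.

*Proof.* Suppose $\Lambda=\lambda^{max}$ is finite. Every target has $z_te^{\Lambda z_t}\ge-1/(e\Lambda)$, and every floor has $z_te^{\Lambda z_t}\ge1/(e\Lambda)$. Half the targets are floors, so $\mathbb Ez\ge0$.

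For the upper bound, cover the floors fully and bring every other target to $z_t=-1/\Lambda$. Each clock needs coverage at most $7/13$, so the budget is met. Then
$$\mathbb Ez=\frac{\hat\rho e^{\hat\rho}-1/e}{\Lambda(e^{\hat\rho}+1/e)}\le2\zeta.$$
If $\Lambda=\infty$, the floors force $\max_tz_t\ge0$, and the same strategy attains $0$. ∎

### 5.2 Completing the Proof of Theorem 3

**Lemma 5 (Completeness).** *If a solution $S$ exists, then $\mathrm{OPT}\ge2-\xi^7$.*

*Proof.* At $(\mathbf x^S,\ln2)$, each product $2^{z_t}\ell_t$ is $1+O(\zeta)$, and $\sum_t\beta_t2^{z_t}=T$. Hence $|\mathbb Eg|\le K\zeta$. Also $|\mathbb Ez|\le K\zeta$ by (3).

For $\lambda\in[\ln2,1]$, the clocks ensure that $\mathrm{Var}(z)\ge1/K$. Raising $\lambda$ by $K(K+2)\zeta$ therefore gives $\mathbb Ez\ge2\zeta$, and the pair is then feasible by Lemma 4. Since $\partial_\lambda U^d$ is bounded, its value is at least $2-K^{O(1)}\zeta\ge2-\xi^7$. ∎

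**Lemma 6 (Soundness).** *If $(\mathbf x,\lambda)$ is feasible and $U^d(\mathbf x,\lambda)\ge2-4\xi^7$, then the set $S$ of items with $x_t<1/2$ is a solution.*

*Proof.* Feasibility gives $\mathbb Ez\ge0$. Together with (4), this yields
$$0\le\mathbb Ez\le3\xi^2,\qquad\mathbb Eg\ge-4\xi^2.$$

*Step 1: $\lambda$ is bounded.* Every target other than the middle clock has $g_t\le-2^{-7}$. So the middle clock has $g_t>-2^{-7}$, which forces $x_t\le5\xi$ and $z_t\ge4$ there. This excludes $\lambda=\infty$.

Since $\mathbb Ez\le1$, we have $\sum_t(z_t-1)e^{\lambda(z_t-1)}\le0$. Each term is at least $-8$, and the middle clock contributes at least $3e^{3\lambda}$. Hence $y=e^\lambda\in[1,T]$, and all weights $y^{z_t}$ lie in $[T^{-7},T^6]$.

*Step 2: $y$ is near $2$ and $\mathbf x$ is near $\mathbf x^S$.* Let $\Delta=\sum_tx_t(1-x_t)$, and let $\Pi$ be the sum of $|x_t-\bar x_t|$ over the non-items.

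The function $x\mapsto2^{-z_t(x)}$ has second derivative bounded below by a positive constant, so its chord exceeds it by $\Omega(x(1-x))$. Thus $T-\sum_t2^{z_t}\ell_t\le K\zeta-\Delta/K$. Changing the base from $2$ to $y$ gives
$$\tfrac T{32}y^5-\sum_ty^{z_t}\ell_t\le K|y-2|+K\zeta-\Delta/K.$$
By (4),
$$\sum_t\beta_ty^{z_t}\le\tfrac T{32}y^5-\xi^{-2}(y-2)^2+K\xi^{-2}\Pi.$$
The last terms of the $g_t$ contribute at most $-\xi^{-3}\Pi/K$ to $\sum_ty^{z_t}g_t$. On the other hand, $\sum_ty^{z_t}g_t\ge-K\xi^2$. Combining these bounds,
$$\xi^{-2}(y-2)^2+\big(\xi^{-3}/K-K\xi^{-2}\big)\Pi+\Delta/K\le K|y-2|+2K\xi^2.$$
The coefficient of $\Pi$ is at least $1$, and $K|y-2|\le\frac12\xi^{-2}(y-2)^2+\frac12K^2\xi^2$. So $|y-2|$, $\Pi$ and $\Delta$ are all at most $K^{O(1)}\xi^2$. The same then holds for $\|\mathbf x-\mathbf x^S\|_1\le2\Delta+\Pi$.

*Step 3: $S$ is a solution.* At $(\mathbf x,y)$ we have $0\le\sum_tz_ty^{z_t}\le K\xi^2$. This sum is $K$-Lipschitz in $(\mathbf x,y)$ for $y\in[1,T]$. Step 2 and (3) now give $|D(S)|\le K^{O(1)}\xi^2<\xi$. ∎

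Set $\epsilon=\xi^7$. By Lemmas 5 and 6, computing $\mathrm{OPT}$ within $\epsilon$ decides Partition. If a solution exists, (D1) shows that any $\epsilon$-optimal defense function lists a strategy to which Lemma 6 applies. So rounding and checking each listed strategy also decides Partition.

Finally, under ETH, Partition with $m$ integers of $O(m)$ bits has no $2^{o(m)}$-time algorithm. This follows from the sparsification lemma [9] and the standard reduction from 3-SAT through Subset Sum. On these instances $1/\epsilon=2^{O(m)}$, which completes the proof of Theorem 3. ∎

### 5.3 A Matching Approximation Scheme

Rounding a solution can violate the attacker's constraint. We avoid this by first raising $\lambda$. By (1), either this costs the defender little all the way up to $\lambda^{max}$, or it creates slack in the constraint.

When $\lambda^{max}$ is large, that slack can be exponentially small. We therefore need subroutines whose running time depends only on its bit length. They are given by the next two lemmas, proved in Appendix B. Throughout, the game is normalized, $1/\epsilon\ge20$ is an integer, and $\gamma=\epsilon/T$.

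**Lemma 7 (Candidate list).** *Let $\lambda_1>0$, $c$ and $\sigma\in(0,\epsilon]$ be rational, and let $\lambda=(1+\gamma)\lambda_1$. In time polynomial in $1/\epsilon$ and the bit length of the data, one can compute a list $\mathcal L(\lambda_1,c)\subset\mathbf X$ with the following property. For every $\mathbf x\in\mathbf X$ with $U^a(\mathbf x,\lambda_1)\ge c+2\sigma$, some listed $\hat{\mathbf x}$ satisfies*
$$U^a(\hat{\mathbf x},\lambda)\ge c,\qquad U^d(\hat{\mathbf x},\lambda)\ge U^d(\mathbf x,\lambda_1)-O(\epsilon).$$

**Lemma 8 (Punishment strategy).** *A strategy $\mathbf x^p$ with $U^a(\mathbf x^p,\lambda^{max})\le V+\sigma$ can be computed in time polynomial in the input length and $\log(1/\sigma)$.*

Let $V_\infty=\min_{\mathbf x\in\mathbf X}\max_tu_t(x_t)$, which is the value of a linear program. Define $\mathbf x^\infty\in\mathbf X$ by $x^\infty_t=\max\{0,(R^a_t-V_\infty)/a_t\}$.

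*Proof of Theorem 4.* It suffices to achieve error $O(\epsilon)$.

*Large parameters.* We first find a finite $\bar\lambda\le\lambda^{max}$ and a constant defense function whose value is at least $U^d(\mathbf x,\lambda)-O(\epsilon)$ for all $\mathbf x\in\mathbf X$ and $\lambda\in[\bar\lambda,\lambda^{max}]$.

If $\lambda^{max}<\infty$, let $\bar\lambda=\lambda^{max}$ and take the best strategy in $\mathcal L(\bar\lambda/(1+\gamma),-2)$, with $\sigma=\epsilon$. Lemma 7 and (1) give the claim.

If $\lambda^{max}=\infty$, take $\mathbf x^\infty$. Choose $\kappa>0$ of polynomial length that is smaller than $\epsilon\min_ta_t$ and than every positive difference $V_\infty-R^a_t$. Set $\bar\lambda=T/(\epsilon\kappa)$. For $\lambda\ge\bar\lambda$, the targets with $u_t<V_\infty-\kappa$ are attacked with total probability at most $\epsilon$. Every other target has $R^a_t\ge V_\infty$, so it is a best response to $\mathbf x^\infty$, and it has $x_t\le x^\infty_t+\epsilon$. Hence $U^d(\mathbf x,\lambda)\le U^d(\mathbf x^\infty,\infty)+2\epsilon$.

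*The algorithm.* Let $\sigma=\min\{\epsilon,\epsilon^2/(6\bar\lambda)\}$.

1. Compute $\mathbf x^p$ and a rational $c$ with $U^a(\mathbf x^p,\lambda^{max})\le c\le V+2\sigma$.
2. For each $\lambda_1=\epsilon(1+\gamma)^i$, $i\ge0$, with $\hat\lambda=(1+\gamma)\lambda_1<\bar\lambda$, compute $\mathcal L(\lambda_1,c+2\sigma)$.
3. For each listed $\hat{\mathbf x}$, estimate $U^a(\hat{\mathbf x},\hat\lambda)$ within $\sigma$. Keep the pair if the estimate is at least $c+\sigma$.
4. Each kept pair has $U^a\ge c$, so it gives a defense function by (D2). Return the best of these and the constant defense, comparing values within $\epsilon$.

There are $O(\gamma^{-1}\log(2+\bar\lambda/\epsilon))$ values of $\lambda_1$, so the running time is polynomial.

*Solution quality.* Let $(\mathbf x,\lambda)$ be feasible. If $\lambda\ge\bar\lambda$ or $U^d(\mathbf x,\bar\lambda)\ge U^d(\mathbf x,\lambda)-3\epsilon$, the constant defense has value at least $U^d(\mathbf x,\lambda)-O(\epsilon)$.

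Otherwise, pick $\lambda'\in(\lambda,\bar\lambda)$ with $U^d(\mathbf x,\lambda')=U^d(\mathbf x,\lambda)-\epsilon$. The utility falls by more than $2\epsilon$ between $\lambda'$ and $\bar\lambda$. The three bounds on $\partial_\lambda U^d$ in (1), the last combined with Cauchy–Schwarz, give
$$\lambda'\ge\epsilon,\qquad(1+\gamma)^2\lambda'<\bar\lambda,\qquad\epsilon^2\le\bar\lambda\,\big(U^a(\mathbf x,\lambda')-U^a(\mathbf x,\lambda)\big).$$
So the algorithm tries some $\lambda_1\in[\lambda',(1+\gamma)\lambda']$. There, $U^a(\mathbf x,\lambda_1)\ge V+6\sigma\ge c+4\sigma$ and $U^d(\mathbf x,\lambda_1)\ge U^d(\mathbf x,\lambda)-2\epsilon$. Lemma 7 supplies a pair with $U^a\ge c+2\sigma$ and value at least $U^d(\mathbf x,\lambda)-O(\epsilon)$, and step 3 keeps it. ∎

## 6 Summary

The two-strategy defense of Nguyen and Yadav is weakly NP-hard to compute. It can be approximated additively in time polynomial in $1/\epsilon$, and under ETH this dependence cannot be made subpolynomial. On the attacker's side, discretization can require exponentially many queries, yet under the assumptions of Theorem 2 the dependence on accuracy is only polylogarithmic.

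These are worst-case results. Both lower bounds use exponentially small payoff differences, and we have not optimized the polynomial running times.

## Appendix A: Remaining Proofs for Theorem 2

### Appendix A.1: Proof of Lemma 2

Let $\lambda>0$, and let $\mathbf x^*$ maximize $U^d(\cdot,\lambda)$ with value $v$. Then $\mathbf x^*$ maximizes $h$, and $h(\mathbf x^*)=0$.

Following [18], substitute $y_t=e^{\lambda u_t}\in[1,e^\Gamma]$. Since $x_t$ is convex in $y_t$, the image of $\mathbf X$ is convex. The function $h$ is separable, with second derivative $-d_t/(\lambda a_ty_t)$ in $y_t$. Also $|y_t-y_t^*|\ge\lambda a_t|x_t-x_t^*|$ and $\sum_ty_t\le Te^\Gamma$. Strong concavity therefore gives
$$v-U^d(\mathbf x,\lambda)\ge c_1\lambda\|\mathbf x-\mathbf x^*\|_\infty^2,\qquad c_1=\frac{\min_ta_td_t}{2T\,9^{\lceil\Gamma\rceil}}.$$
In particular, the maximizer is unique.

At $\lambda=0$, the strategy $\mathbf x(0)$ covers the $L$ targets with largest $d_t$. Let $g>0$ and $\nu$ be the difference and the midpoint of the $L$-th and $(L+1)$-th largest values. Then
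$$\sum_td_t(x_t(0)-x_t)\ge\sum_t(d_t-\nu)(x_t(0)-x_t)\ge\tfrac g2\|\mathbf x-\mathbf x(0)\|_\infty.$$
So $\mathbf x$ loses at least $c_0\|\mathbf x-\mathbf x(0)\|_\infty$ at $\lambda=0$, where $c_0=g/(2T)$.

Set $\kappa=c_0\theta/6$ and $\tau=\min\{\kappa,c_1\kappa\theta^2\}$. For $\lambda\ge\kappa$, the first bound proves the lemma. For $\lambda<\kappa$, (1) shows that both $\mathbf x(\lambda)$ and any $\tau$-optimal strategy are $3\kappa$-optimal at $0$. Each is thus within $\theta/2$ of $\mathbf x(0)$. ∎

### Appendix A.2: Proof of Lemma 3

**An exact formula.** Define $\omega(s)\ge0$ by $\omega e^\omega=e^s$, with $\omega(-\infty)=0$. For $\lambda>0$, let $v=U^d(\mathbf x(\lambda),\lambda)$. The KKT conditions for maximizing $h$ give a multiplier $\mu\ge0$ with $\partial_th\ge\mu$ when $x_t>0$, and $\partial_th\le\mu$ when $x_t<1$. If $\mu>0$, the budget is tight and some $x_t>0$, so $\mu\le(1+\Gamma)e^\Gamma$.

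Put $\beta=\ln\mu$ and
$$Y_t=1-\lambda a_t(P^d_t-v)/d_t,\qquad s_t=\beta-\ln d_t-\lambda R^a_t+Y_t.$$
By (2), $\partial_th=d_te^{\lambda R^a_t-Y_t}\,\psi e^{\psi}$, where $\psi=Y_t-\lambda a_tx_t$. So $\partial_th-\mu$ has the sign of $\psi-\omega(s_t)$, and
$$x_t(\lambda)=\mathrm{clip}_{[0,1]}\Big(\frac{Y_t-\omega(s_t)}{\lambda a_t}\Big).\tag{5}$$
Both $Y_t$ and $s_t$ are polynomials in $\pi=(\lambda,v,\beta)$. Moreover, $s_t\le2^{N-1}$ for a sufficiently large polynomial $N$.

**Approximating $\omega$.** We have $\omega'=\omega/(1+\omega)$. Fix a real $s_0$ and let $\omega_0=\omega(s_0)$. On the complex disc $|\omega-\omega_0|\le(1+\omega_0)/2$, the right-hand side is holomorphic and bounded by $3$. By Picard iteration, $\omega$ extends holomorphically to $|s-s_0|<(1+\omega_0)/6$, with values in that disc. Since $s_0=\omega_0+\ln\omega_0\le2\omega_0$, this radius is at least $\max\{1,s_0\}/12$.

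Thus $O(N)$ intervals, each within half of such a radius of its center, cover $[-N,2^N]$. By Cauchy's estimates [1], a Taylor polynomial of degree $O(N)$ has error at most $2^{-N-1}$ on each. Its coefficients can be computed to polynomially many bits from the differential equation. For $s<-N$ we have $0<\omega(s)\le e^{-N}$.

We obtain a piecewise polynomial $\tilde\omega$ with rational data, equal to zero outside $[-N,2^N]$, such that $|\tilde\omega-\omega|\le2^{-N}$ on $(-\infty,2^N]$.

**The family.** Obtain $\tilde s_t$ from $s_t$ by rounding $\ln d_t$ within $2^{-N}$, and define
$$\tilde x_t(\lambda,v,\beta)=\mathrm{clip}_{[0,1]}\Big(\frac{Y_t-\tilde\omega(\tilde s_t)-2^{1-N}}{\lambda a_t}\Big).$$
The active piece of $\tilde\omega$ and the clipping are determined, for all $t$, by the signs of polynomially many polynomials in three variables. Listing their realizable sign patterns [2] gives the first property.

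For the second, use the true parameters in (5), with $\beta$ sufficiently negative if $\mu=0$. Since $\omega$ is $1$-Lipschitz,
$$0\le x_t(\lambda)-\tilde x_t\le2^{2-N}/(\lambda a_t).$$
So $\tilde{\mathbf x}\in\mathbf X$. For a large enough polynomial $N$, it is $\tau/8$-optimal whenever $\lambda\ge\tau/16$. For smaller $\lambda$, the strategy constructed for $\tau/16$ is $\tau/4$-optimal by (1). ∎

## Appendix B: Remaining Proofs for Theorem 4

### Appendix B.1: Proof of Lemma 7

Define the step sizes $\eta_t=\gamma/(4\max\{1,\lambda a_t\})$. Our first observation shows that a small increase in the parameter pays for rounding coverage down.

**Observation 1.** *If $\mathbf x,\mathbf x'\in\mathbf X$ and $0\le x_t-x'_t\le2\eta_t$ for all $t$, then $U^a(\mathbf x',\lambda)\ge U^a(\mathbf x,\lambda_1)$ and $U^d(\mathbf x',\lambda)\ge U^d(\mathbf x,\lambda_1)-O(\epsilon)$.*

*Proof.* Fix $t$, and let $z$ and $z'$ be $u_t(x_t)$ and $u_t(x_t')$ minus $U^a(\mathbf x,\lambda_1)$. Then $0\le\lambda(z'-z)\le\gamma/2$. We claim that $z'e^{\lambda z'}\ge ze^{\lambda_1z}$.

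If $z\ge-1/\lambda$, the function $s\mapsto se^{\lambda s}$ is increasing on $[z,z']$, so $z'e^{\lambda z'}\ge ze^{\lambda z}\ge ze^{\lambda_1z}$. If $z<-1/\lambda$, then $z\le z'<0$ and $\lambda z'\le\lambda z+\gamma/2\le\lambda_1z$, which again gives the claim.

The right-hand sides sum to zero over $t$, which proves the first inequality. For the second, changing the parameter costs at most $T\gamma=\epsilon$ by (1). Changing the coverage alters each weight by a factor of at most $e^{\gamma/2}$, and each $w_t$ by at most $\gamma/2$. ∎

The second observation lets us guess the attacker's largest utility to within $1/\lambda$, even when $\lambda$ is exponentially large. Let $H=O(\log(T/\sigma))$ be a positive integer with $4Te^{-H}\le\sigma$, and let $\mathcal B=\{c+2\sigma,V_\infty,R^a_1,\dots,R^a_T\}$.

**Observation 2.** *If $U^a(\mathbf x,\lambda_1)\ge c+2\sigma$, then at a loss of at most $\sigma$ in $U^d(\cdot,\lambda_1)$ we may replace $\mathbf x$ by a strategy such that:*

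- *$U^a(\mathbf x,\lambda_1)\ge c+\sigma$;*
- *$M=\max_tu_t$ lies in $[B,B+2H/\lambda_1]$ for some $B\in\mathcal B$;*
- *every target with $x_t>0$ has $u_t\ge M-H/\lambda_1$.*

*Proof.* Reduce the coverage of each target with $u_t<M-H/\lambda_1$ until it reaches that utility or is uncovered. These targets have total probability at most $Te^{-H}$ before and after. So each player's utility changes by at most $\sigma/2$.

Let $B$ be the largest element of $\mathcal B$ not exceeding $M$. Then $B\ge\max\{c+2\sigma,V_\infty\}$. If $M\le B+2H/\lambda_1$, we are done.

Otherwise, each target either has $R^a_t\le B$ and is uncovered, or has $R^a_t>M$ and $u_t\ge M-H/\lambda_1$. Add coverage to the targets of the second kind so that each of their utilities falls by $M-B-H/\lambda_1$. They now lie in $[B,B+H/\lambda_1]$. The new vector is at most $\mathbf x^\infty$ coordinatewise, so it is in $\mathbf X$.

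Among targets of the second kind, the relative attack probabilities are unchanged and every $w_t$ has increased. Targets of the first kind have total probability at most $Te^{-H}$ before and after. So $U^d$ falls by at most another $\sigma/2$, and $U^a\ge B-\sigma$. ∎

**Rounding.** Take $\mathbf x$ as in Observation 2. We enumerate $\tilde M=B+i/\lambda$ over $B\in\mathcal B$ and $0\le i\le4H$. One choice satisfies $\tilde M-1/\lambda\le M\le\tilde M$.

Call a multiple of $\eta_t$ in $[0,1]$ *admissible* for $t$ if it gives $u_t\le\tilde M+1/\lambda$, and it either is zero or gives $u_t\ge\tilde M-(2H+1)/\lambda$. We discard $\tilde M$ if some target has no admissible value. Otherwise, the admissible values for $t$ are consecutive multiples $m_t+j\eta_t$, with $0\le j\le J_t=O(H/\gamma)$.

Round every $x_t$ down to a multiple of $\eta_t$. The result is admissible. If it equals $(m_t)_t$, Observation 1 finishes the proof, and we list this vector whenever it lies in $\mathbf X$.

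Otherwise, among the targets whose rounded coverage exceeds $m_t$, let $s$ have the largest step $\eta_s$. Lower its coverage by one more step, and call the resulting admissible vector $\mathbf x'$. Then $\sum_tx'_t\le L-\eta_s$, and Observation 1 gives
$$U^a(\mathbf x',\lambda)\ge c+\sigma,\qquad U^d(\mathbf x',\lambda)\ge U^d(\mathbf x,\lambda_1)-O(\epsilon).$$

**Dynamic program.** Enumerate $s$, and fix every target with $\eta_t>\eta_s$ at $m_t$. For each remaining option $m_t+j\eta_t$ of each target, let $y_t=e^{\lambda(u_t-\tilde M)}\le e$. Attach to the option:

- the integer $\lceil Tj\eta_t/\eta_s\rceil$;
- integers within $1$ of $y_t/\gamma$ and of $y_tw_t/\gamma$;
- a rational score within $\sigma/(6T)$ of $y_t(u_t-c)$.

The three integers are polynomially bounded. So a dynamic program over the targets finds, for every attainable triple of sums, a coverage vector of maximum total score. We list those vectors that lie in $\mathbf X$.

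Let $\hat{\mathbf x}$ be the vector stored for the triple of $\mathbf x'$. The first sum shows that $\sum_t\hat x_t\le\sum_tx'_t+\eta_s\le L$, so $\hat{\mathbf x}$ is listed.

The other two sums show that $\sum_ty_t$ and $\sum_ty_tw_t$ each differ by at most $2\epsilon$ between $\hat{\mathbf x}$ and $\mathbf x'$. At $\mathbf x'$ we have $\sum_ty_t\ge1/e$, so the defender's utilities differ by $O(\epsilon)$.

Finally, maximality of the score gives $\sum_ty_t(u_t-c)\ge\sigma/e-\sigma/3>0$ at $\hat{\mathbf x}$. Hence $U^a(\hat{\mathbf x},\lambda)\ge c$. ∎

### Appendix B.2: Proof of Lemma 8

If $\lambda^{max}=\infty$, take $\mathbf x^\infty$. Otherwise, for a trial value $c$, put $z_t=\lambda^{max}(u_t-c)$. Then $U^a(\mathbf x,\lambda^{max})\le c$ exactly when $\sum_tz_te^{z_t}\le0$.

Suppose $c\ge V$, so that such a strategy exists. Since $ze^z\ge-1/e$, it has $z_t\le T$ for all $t$. If $z_t<-1$, reducing $x_t$ until $z_t=-1$ or $x_t=0$ only lowers the sum. We may therefore fix $x_t=0$ when $\lambda^{max}(R^a_t-c)<-1$, and require $z_t\in[-1,T]$ for the other targets.

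On this rational polytope, $\sum_tz_te^{z_t}$ is convex, and its values and its gradient in $z$ are bounded by $2^{O(T)}$. The ellipsoid method [7] minimizes it within $\lambda^{max}\sigma/4$ in polynomial time. The result has $U^a\le c+\sigma/4$, because $\sum_te^{z_t}\ge1$ whenever $U^a>c$.

Accept $c$ if the polytope is nonempty and the result's utility, estimated within $\sigma/8$, is at most $c+3\sigma/8$. Every $c\ge V$ is accepted, and every accepted $c$ comes with a strategy of utility at most $c+\sigma/2$. Bisection on $[0,1]$ to width $\sigma/2$ gives $\mathbf x^p$. ∎
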